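\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the polystar approximation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Meroni, Miller and Velasco proved that a Lipschitz starbody can be approximated with error $O(1/d)$ by a body whose gauge or radial function is a polynomial of degree $d$, and that the gauge approximation of a convex body is convex. We give a short elementary proof, with the same approximating bodies and the same constants. In place of Kiderlen's theorem on Minkowski endomorphisms, we use one formula which writes the approximating gauge as a maximum of convex functions.
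\end{abstract}

\maketitle

\section{Introduction}

Let $n\geq 2$ and let $L\subseteq\RR^n$ be a \emph{starbody}: a compact neighborhood of the origin which contains the segment $[0,x]$ whenever it contains $x$. One can recover $L$ from the values on the unit sphere $S^{n-1}$ of its \emph{gauge function} $\gamma_L(x):=\inf\{t>0: x\in tL\}$, or of its \emph{radial function} $\rho_L:=1/\gamma_L$. Meroni, Miller and Velasco \cite{MMV} call $L$ a \emph{polygauge} (resp.\ \emph{polyradial}) body if $\gamma_L$ (resp.\ $\rho_L$) coincides with a polynomial on $S^{n-1}$, and a \emph{polystar body} in either case. They use these bodies to estimate largest slices and widths of general starbodies. The purpose of this note is to simplify the proof of the approximation theorem on which that method rests.

The statement requires some notation. Let $\lambda_j$ denote the largest root of the Gegenbauer polynomial of degree $j$ and parameter $\frac{n-2}{2}$ (see Section~\ref{sec:gegenbauer}), and let $B_r(0)$ be the closed ball of radius $r$ about the origin. Lipschitz constants on $S^{n-1}$ refer to the geodesic distance $\dist(x,y)$. Since
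\begin{equation}\label{eq:distances}
\|x-y\|\leq \dist(x,y)\leq \tfrac{\pi}{2}\|x-y\|,
\end{equation}
a Lipschitz constant for the Euclidean distance is also one for the geodesic distance.

\begin{theorem}[{\cite[Theorem 1.1]{MMV}}]\label{thm:main}
Let $L\subseteq\RR^n$ be a starbody and let $f\in\{\gamma,\rho\}$.
\begin{enumerate}
\item (\emph{Density}) If $f_L$ is continuous, then it is a uniform limit on $S^{n-1}$ of polynomials of the form $f_{L'}$, where $L'$ is a starbody.
\item (\emph{Error bound}) If $f_L$ is $\kappa$-Lipschitz and $d=2k$ with $k$ a positive integer, then some starbody $L'$ has $f_{L'}$ given by a polynomial of degree $d$ and satisfies
\[
\|f_L-f_{L'}\|_\infty\leq \varepsilon_d\,\kappa,
\qquad\text{where }\ \varepsilon_d:=\frac{\pi}{\sqrt2}\sqrt{1-\lambda_{k+1}}.
\]
Moreover,
\begin{equation}\label{eq:rate}
\frac{\pi}{\sqrt2}\,\frac{2\sqrt{n-1}}{d+n}\ \leq\ \varepsilon_d\ \leq\ \frac{\pi}{\sqrt2}\,\frac{\sqrt{(n-1)(n+3)}}{d}.
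\end{equation}
\item (\emph{Lipschitz constants}) If $L\subseteq B_R(0)$ and $L$ is starshaped about each point of $B_r(0)$, then $\gamma_L$ is $(1/r)$-Lipschitz and $\rho_L$ is $(R^2/r)$-Lipschitz.
\item (\emph{Convexity}) For convex $L$ and $f=\gamma$, the body $L'$ constructed in (2) is convex.
\end{enumerate}
\end{theorem}

In \cite{MMV} the rate is expressed by saying that $\varepsilon_d\kappa$ behaves as $\frac{\pi(n-2)}{\sqrt2}\frac{\kappa}{d}$. By the asymptotic convention of \cite[Section 3.2]{MMV}, this means that the ratio of the two stays bounded as $d\to\infty$. The inequalities \eqref{eq:rate} prove this for $n\geq3$, and the upper one has the same leading constant as the explicit estimate used there. They also give the correct statement for $n=2$. The lower one shows that the ratio need not tend to $1$, since $2\sqrt{n-1}>n-2$ for $n\leq 6$.

The bodies $L'$ are obtained by convolving $f_L$ with the polynomial kernel of Newman and Shapiro \cite{NS}; see also \cite{Rag}. We keep this kernel, and the error estimate in Section~\ref{sec:convolution} is theirs. To analyze the construction, \cite{MMV} invokes Gaussian quadrature, a root bound of Driver and Jordaan \cite{DJ}, a characterization of Lipschitz gauges and, for part (4), a theorem of Kiderlen \cite[Theorem 1.4]{Kid}. The last is the substantial ingredient. As outlined in \cite[Section 3.3]{MMV}, its proof decomposes the convolution into generalized spherical Radon transforms and shows that each of them preserves support functions. A recent and more general convexity criterion of Brauner and Ortega-Moreno \cite[Theorem A]{BO} goes through area measures, Hessian estimates and approximation by polytopes.

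Our main observation is that convexity can be read off from a formula. Write the convolution as $Tf(x)=\int f\dd\nu_x$, where $\nu_x$ is a probability measure on the sphere with pole $x$. If $L$ is convex, then for all $x\in\RR^n$
\begin{equation}\label{eq:intro}
\gamma_{L'}(x)=\max_{e\in S^{n-1}}\int_{S^{n-1}}\gamma_L\big(\ip{e}{x}y+\ip{e}{y}x-\ip{x}{y}e\big)\dd\nu_e(y).
\end{equation}
The argument of $\gamma_L$ is linear in $x$, so the right-hand side is convex. The proof of \eqref{eq:intro} consists of writing one linear map as a convex combination of two isometries (Proposition~\ref{prop:max}). We have not seen this formula elsewhere. The idea of pairing two mirror images in order to use convexity is older, and appears for instance in Schneider's regularization of support functions \cite[Section 3.4]{Sch}.

The other ingredients are also replaced by direct arguments. Part (3) follows from one convex combination (Section~\ref{sec:starbodies}). Quadrature is replaced by one orthogonality relation, and the root bound by the sign of one derivative (Section~\ref{sec:approx}). The only results we quote are two textbook properties of Gegenbauer polynomials. The width estimate and the algorithms of \cite{MMV} are separate results and are not treated here.

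\section{Starbodies and their associated functions}\label{sec:starbodies}

In this section we recall how starbodies correspond to functions, and we compute the Lipschitz constants of Theorem~\ref{thm:main}.

The gauge of a starbody $L$ is positively homogeneous on $\RR^n$ and positive away from the origin, and $L=\{\gamma_L\leq1\}$. Thus $L$ is convex exactly when $\gamma_L$ is convex. Conversely, if $g$ is positive and continuous on $S^{n-1}$ and is extended by positive homogeneity, then $\{g\leq1\}$ is a starbody with gauge $g$. Applying this to $1/g$ shows that $g$ is also the radial function of a starbody.

The following fact is classical; compare \cite{Tor}.

\begin{proposition}\label{prop:lipschitz}
If the starbody $L\subseteq B_R(0)$ is starshaped about each point of $B_r(0)$, then for all $x,y\in S^{n-1}$
\[
|\gamma_L(x)-\gamma_L(y)|\leq\frac1r\|x-y\|,\qquad
|\rho_L(x)-\rho_L(y)|\leq\frac{R^2}{r}\|x-y\|.
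\]
\end{proposition}

\begin{proof}
Let $x\neq y$, and put $a=\gamma_L(x)$ and $b=\|y-x\|/r$. Then $x/a\in L$ and $(y-x)/b\in B_r(0)$, so $L$ contains
\[
\frac{a}{a+b}\cdot\frac{x}{a}+\frac{b}{a+b}\cdot\frac{y-x}{b}=\frac{y}{a+b}.
\]
Hence $\gamma_L(y)\leq a+b$, and the first inequality follows by symmetry. For the second, use $\rho_L\leq R$ and $\rho_L(x)-\rho_L(y)=\rho_L(x)\rho_L(y)\big(\gamma_L(y)-\gamma_L(x)\big)$.
\end{proof}

\section{Approximation by polystar bodies}\label{sec:approx}

This section contains the proof of Theorem~\ref{thm:main}. We first locate the root $\lambda_{k+1}$, then bound the error of the convolution, and finally prove formula \eqref{eq:intro}. Throughout, $d=2k\geq2$ and $\lambda:=\lambda_{k+1}$.

\subsection{Gegenbauer polynomials}\label{sec:gegenbauer}

Let $\omega(t):=(1-t^2)^{(n-3)/2}$, and let $C$ be the monic polynomial of degree $k+1$ such that
\begin{equation}\label{eq:orth}
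\int_{-1}^1C(t)\,p(t)\,\omega(t)\dd t=0\qquad\text{for every polynomial $p$ of degree at most $k$.}
\end{equation}
Up to a scalar, $C$ is the Gegenbauer polynomial with parameter $\frac{n-2}{2}$, understood as the Chebyshev polynomial of the first kind when $n=2$. Its roots $t_1<\dots<t_{k+1}=\lambda$ are real and simple and lie in $(-1,1)$ \cite[Theorem 3.3.1]{Sze}. It satisfies the equation \cite[Theorem 4.2.1]{Sze}
\begin{equation}\label{eq:ode}
(1-t^2)C''=(n-1)\,t\,C'-(k+1)(k+n-1)\,C.
\end{equation}
Evaluating such an equation and its derivatives at a root is a device that goes back to Laguerre \cite[Section 6.2]{Sze}. See \cite{Nik} for a recent use of it and for sharper bounds.

\begin{lemma}\label{lem:root}
The largest root of $C$ satisfies
\[
\frac{4(n-1)}{(d+n)^2}\leq 1-\lambda\leq\frac{(n-1)(n+3)}{d^2}.
\]
\end{lemma}

\begin{proof}
Put $a_j=C^{(j)}(\lambda)$. In $C(\lambda+h)=h\prod_{i\leq k}(h+\lambda-t_i)$ the coefficients of $h,\dots,h^{k+1}$ are positive, so $a_1,a_2>0$ and $a_4\geq0$. Let $s=1-\lambda^2$ and $K=k(k+n)$. At $t=\lambda$, equation \eqref{eq:ode} and its first two derivatives read
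\[
sa_2=(n-1)\lambda a_1,\qquad
sa_3=(n+1)\lambda a_2-Ka_1,\qquad
sa_4=(n+3)\lambda a_3-(K-n-1)a_2.
\]
The first equality shows that $\lambda>0$. Substituting the first two into the third gives
\[
0\leq s^3a_4=(n+1)\lambda a_1\big[(n-1)(n+3)\lambda^2-(2K-n+1)s\big].
\]
The upper bound follows, because $2K-n+1\geq d^2/2$ and $s=(1+\lambda)(1-\lambda)\geq2\lambda^2(1-\lambda)$. For the lower bound, evaluate \eqref{eq:ode} at $t=1$:
\[
\frac1{1-\lambda}\leq\sum_{i=1}^{k+1}\frac1{1-t_i}=\frac{C'(1)}{C(1)}=\frac{(k+1)(k+n-1)}{n-1}\leq\frac{(d+n)^2}{4(n-1)}.\qedhere
\]
\end{proof}

\subsection{The Newman--Shapiro convolution}\label{sec:convolution}

Let $\mu$ be the surface measure on $S^{n-1}$, and let $q(t):=C(t)/(t-\lambda)$, a polynomial of degree $k$. For $x\in S^{n-1}$ and a continuous function $f$ on $S^{n-1}$, define
\[
\dd\nu_x(y):=c\,q(\ip xy)^2\dd\mu(y),\qquad Tf(x):=\int f\dd\nu_x,
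\]
where $c>0$ is chosen to make $\nu_x$ a probability measure. Since $\mu$ is invariant under orthogonal maps, $c$ does not depend on $x$, and
\begin{equation}\label{eq:invariance}
\int f(Qy)\dd\nu_e(y)=Tf(Qe)\qquad\text{for all $Q\in O(n)$ and $e\in S^{n-1}$.}
\end{equation}
Expanding $q(\ip xy)^2$ in the coordinates of $x$ shows that $Tf$ is a polynomial of degree at most $d$. Adding $\|x\|^d-1$ if necessary gives a representative of degree exactly $d$.

\begin{lemma}[Newman--Shapiro]\label{lem:mean}
For every $x\in S^{n-1}$ we have $\int\dist(x,y)\dd\nu_x(y)\leq\varepsilon_d$.
\end{lemma}

\begin{proof}
In spherical coordinates with pole $x$, the image of $\mu$ under $y\mapsto\ip xy$ is a multiple of $\omega(t)\dd t$. Since $(t-\lambda)q^2=Cq$, relation \eqref{eq:orth} gives $\int(\ip xy-\lambda)\dd\nu_x(y)=0$. Now $\|x-y\|^2=2-2\ip xy$, so \eqref{eq:distances} and the Cauchy--Schwarz inequality yield
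\[
\int\dist(x,y)\dd\nu_x(y)\leq\frac\pi2\left(\int\|x-y\|^2\dd\nu_x(y)\right)^{1/2}=\frac\pi2\sqrt{2-2\lambda}=\varepsilon_d.\qedhere
\]
\end{proof}

\subsection{Convolutions of convex gauges}

We now come to the formula announced in the introduction.

\begin{proposition}\label{prop:max}
Let $\gamma:\RR^n\to\RR$ be convex and positively homogeneous. For $e\in S^{n-1}$ and $x\in\RR^n$ put
\[
F_e(x):=\int\gamma\big(\ip ex y+\ip ey x-\ip xy e\big)\dd\nu_e(y).
\]
Then the positively homogeneous extension of $T\gamma$ from $S^{n-1}$ to $\RR^n$ equals $\max_{e}F_e$. In particular, it is convex.
\end{proposition}

\begin{proof}
The argument of $\gamma$ is linear in $x$, so each $F_e$ is convex and positively homogeneous. For $x=e$ the argument equals $y$, so $F_e(e)=T\gamma(e)$. It remains to show that $F_e(x)\leq T\gamma(x)$ for all unit vectors $e$ and $x$.

Write $x=\cos\theta\,e+\sin\theta\,v$ with $v$ a unit vector orthogonal to $e$. The argument of $\gamma$ becomes
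\[
Ay:=\cos\theta\,y+\sin\theta\,\big(\ip ey v-\ip vy e\big).
\]
On the plane $\Pi$ spanned by $e$ and $v$, the map $A$ is the rotation taking $e$ to $x$. On $\Pi^\perp$ it is multiplication by $\cos\theta$. Let $Q_\pm\in O(n)$ act as the same rotation on $\Pi$ and as $\pm I$ on $\Pi^\perp$. Then
\[
A=\frac{1+\cos\theta}{2}\,Q_++\frac{1-\cos\theta}{2}\,Q_-,\qquad Q_+e=Q_-e=x.
\]
By the convexity of $\gamma$ and \eqref{eq:invariance},
\[
F_e(x)\leq\frac{1+\cos\theta}{2}\,T\gamma(Q_+e)+\frac{1-\cos\theta}{2}\,T\gamma(Q_-e)=T\gamma(x).\qedhere
\]
\end{proof}

\begin{remark}
The proof uses only \eqref{eq:invariance} and the nonnegativity of the measures $\nu_e$. It therefore recovers Kiderlen's result that, for $n\geq3$, convolution with any finite nonnegative zonal measure preserves support functions.
\end{remark}

\subsection{Constructing the approximating bodies}

We can now assemble the four parts of the theorem.

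\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $f_L$ is continuous. The polynomial $Tf_L$ is positive on $S^{n-1}$, since its values are averages of $f_L$. Hence there is a polystar body $L'$ with $f_{L'}=Tf_L$. If $\eta,\kappa\geq0$ satisfy
\begin{equation}\label{eq:modulus}
|f_L(x)-f_L(y)|\leq\eta+\kappa\dist(x,y)\qquad\text{for all $x,y\in S^{n-1}$},
\end{equation}
then integrating against $\nu_x$ and applying Lemma~\ref{lem:mean} gives
\begin{equation}\label{eq:error}
\|f_L-f_{L'}\|_\infty\leq\eta+\kappa\,\varepsilon_d.
\end{equation}
The inequalities \eqref{eq:rate} are a restatement of Lemma~\ref{lem:root}. In particular, $\varepsilon_d\to0$ as $d\to\infty$.

(1) We use the standard argument for positive operators. Since $f_L$ is bounded and uniformly continuous, for every $\eta>0$ there is a $\kappa$ for which \eqref{eq:modulus} holds. By \eqref{eq:error}, the error is at most $2\eta$ for all large even $d$.

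(2) Take $\eta=0$ in \eqref{eq:error}.

(3) This follows from Proposition~\ref{prop:lipschitz} and \eqref{eq:distances}.

(4) If $L$ is convex, then so is $\gamma_L$. The gauge of $L'$ is the positively homogeneous extension of $T\gamma_L$, which is convex by Proposition~\ref{prop:max}. Therefore $L'$ is convex.
\end{proof}

\end{document}
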